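# The cost of Bayesian inference for many coordinates in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference on coefficients in sparse linear regression uses priors tailored to a prespecified set of $k$ targets. We determine how large this set can be. Take a normalized Gaussian design with $p\gg n$, and consider all priors whose posterior has squared prediction error at most $d$. The best rate that can hold at every target is $L/\sqrt n$, where $L^2\asymp1+\min\{n/d,\log(1+k/d)\}$, and we find the exact constant in the logarithmic regime. The lower bound extends to variational approximations. In particular, a posterior that predicts consistently has honest root-$n$ credible intervals for only $o(n)$ coordinates. For a Bernstein–von Mises theorem at every target, we prove a lower bound on $d$ for arbitrary designs. For Gaussian designs, it identifies the cost as $2\min(k,n)$ when $k\ll n$ or $k\gg n$, up to the usual sparse estimation error.

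## 1 Introduction

Suppose we observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$, $p\gg n$, and the true parameter $\beta^0$ has at most $s$ non-zero entries. When $s\log p=o(\sqrt n)$ and the design is well behaved, the debiased LASSO gives a confidence interval of length $O(n^{-1/2})$ for each of the $p$ coordinates (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014).

The Bayesian results are more restrictive. Posteriors from model selection priors have Gaussian limits under signal strength conditions (Castillo et al., 2015). To remove these conditions, Yang (2019) builds a prior around one chosen coordinate. Castillo, L'Huillier, Ray and Travis (2024) make this approach scalable by variational Bayes (VB), and prove a Bernstein–von Mises (BvM) theorem for a prespecified block of $k$ coordinates. With a flat prior on the block and a very sparse truth, they allow $k$ to be almost of order $n$. A coordinate outside the block requires a new prior. Chen, Fang and Liu (2025) avoid choosing a block by correcting posterior draws, but their corrected law does not come from Bayes' formula.

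Is the need to name the targets in advance a feature of these constructions, or of every Bayesian method? We ask *for how many coordinates one prior can give valid inference, and at what cost to the rest of the posterior*.

We measure the cost by a bound $d$ on $\|X(\beta-\beta^0)\|_2^2$ under the posterior. Thus $d\asymp s\log p$ is the usual sparse rate, and $d=o(n)$ means consistent prediction. Our main result is that, for Gaussian designs, the best rate that can hold at each of $k$ targets is of order
$$\frac1{\sqrt n}\Big(1+\min\Big\{\frac nd,\ \log\Big(1+\frac kd\Big)\Big\}\Big)^{1/2}.$$
The lower bound covers every prior, and every approximation within Kullback–Leibler divergence $d$ of its posterior. Exact posteriors attain it. A posterior with the usual sparse prediction rate can therefore treat only $O(s\log p)$ coordinates at the parametric rate, and a consistent one only $o(n)$.

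For a BvM theorem we also identify the constant. The flat block of Castillo et al. (2024) contributes about $2k$ to the squared prediction error, and for $k=o(n)$ no prior can do with less. At the other extreme, one prior can satisfy the BvM theorem at all $p$ coordinates, and the smallest possible squared error is then asymptotically $2n$.

The closest impossibility results we know concern the white noise model. Bickel and Ritov (2003) show that no estimator is both globally rate optimal and root-$n$ consistent for all bounded linear functionals. Ritov et al. (2014) develop the consequences for Bayes estimators, using the fact that a concentrated prior makes the posterior mean insensitive to the data. Related conflicts between losses appear in Cai et al. (2007) and Hoffmann et al. (2015). The obstruction of Bickel and Ritov applies to every estimator. Ours is specifically Bayesian: in model (1) there is a data-dependent distribution that has the usual sparse prediction rate and satisfies the BvM theorem at all $p$ coordinates (Remark 1). Our results show that it is far from every posterior.

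**Organization.** Section 2 constructs the priors that attain our bounds. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

**Notation.** Except in Theorem 2, the columns of $X$ satisfy $\|X_j\|_2=\sqrt n$. We set $U=X/\sqrt n$, with columns $u_j$, and write
$$\theta=\sqrt n\,\beta,\qquad f=X\beta=U\theta .$$
The true values are $\theta^0$ and $f^0$, and $P_0,E_0$ refer to (1) with $\beta=\beta^0$ and $X$ held fixed. The target set $K\subseteq\{1,\dots,p\}$ is deterministic and has size $k\ge1$. A *prior* is any Borel measure $\Pi$ with $0<\int e^{-\|y-X\beta\|_2^2/2}d\Pi(\beta)<\infty$ for all $y$. It may be improper and may depend on $X,K,s$ and $d$. We write $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. Constants in $\lesssim$ and $\asymp$ are universal.

## 2 Methodology

The likelihood depends on $\beta$ only through $f$. We first choose a prior for $f$, and then a conditional prior on $\{\beta:X\beta=f\}$. In this section, any $n$ columns of $X$ are assumed linearly independent.

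### 2.1 Prior and posterior for the regression function

We take $f=Ua+h$, with $a\in\mathbb R^p$ and $h\in\mathbb R^n$ independent. The sparse part $a$ has a discrete spike-and-slab prior.

**Definition 1 (Lattice prior).** Let $\bar\tau=3\sqrt{\log p}$ and $3\le\tau\le\bar\tau$. Set $\tau_j=\tau$ for $j\in K$ and $\tau_j=\bar\tau$ otherwise. The vector $a=(\tau_jm_j)_{j\le p}$, $m\in\mathbb Z^p$, has probability proportional to
$$\pi(a)=\prod_{j:\,m_j\ne0}e^{-\tau_j^2/2}|m_j|^{-4}.$$

We use three choices for $h$. Each comes with a matrix $H$, a scale $\kappa$ and an auxiliary vector $\tilde f$.

**Example 1 (Flat).** Take $\tau=\bar\tau$ and give $h$ Lebesgue measure on $\operatorname{span}(u_j:j\in K)$. Let $H$ be the orthogonal projection onto this space, $\kappa=1$ and $\tilde f=f$.

**Example 2 (Gaussian).** Take $\tau=\bar\tau$ and $h\sim\mathcal N_n(0,\frac{\alpha}{1-\alpha}I_n)$, with $0<\alpha\le1/2$. Let $H=\alpha I_n$, $\kappa=\alpha^{-1/2}$ and $\tilde f=Ua+h/\alpha$.

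**Example 3 (Sparse).** Take $h=0$ and leave $\tau$ free. Let $H=0$, $\kappa=1$ and $\tilde f=f$.

Example 1 is the analogue of the improper block prior of Castillo et al. (2024).

**Lemma 1 (Posterior distribution).** *In each example,*
$$\Pi(a\mid Y)\propto\pi(a)e^{-\frac12(Y-Ua)^T(I_n-H)(Y-Ua)},\qquad h=H(Y-Ua)+H^{1/2}Z,\tag{2}$$
*where $Z\sim\mathcal N_n(0,I_n)$ is independent of $(a,Y)$. Moreover, $\xi_j=u_j^T(I_n-H)(Y-Ua)$ satisfies*
$$E[e^{b\xi_j}\mid Y]\le e^{b^2}\qquad\text{for all }b\in\tau_j\mathbb Z.\tag{3}$$

### 2.2 Prior for the coefficients

Yang (2019) and Castillo et al. (2024) recover a target through the identity $\theta_j=u_j^Tf-\sum_{i\ne j}(u_j^Tu_i)\theta_i$. We apply a version of it to all coordinates at once. A few randomly chosen coordinates are then used to restore the constraint $U\theta=f$.

**Definition 2.** Given $(a,h)$, let $\hat a$ minimize $\|x\|_1$ subject to
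$$\|U^T(\tilde f-Ux)\|_\infty\le\lambda:=6\kappa\bar\tau,$$
with ties broken by Euclidean norm. Independently, draw $\zeta\sim\mathcal N_p(0,I_p)$ and a uniformly distributed set $J\subset\{1,\dots,p\}$ of size $n$. With $\eta^2=s\log p/\sqrt n$, set
$$\theta_j=u_j^T\tilde f-\sum_{i\ne j}(u_j^Tu_i)\hat a_i+\eta\zeta_j\quad(j\notin J),\qquad \theta_J=U_J^{-1}(f-U_{J^c}\theta_{J^c}).\tag{4}$$
The prior $\Pi$ is the induced measure of $\beta=\theta/\sqrt n$.

Here $\hat a$ is the Dantzig selector of Candès and Tao (2007), applied to the parameter $\tilde f$. The definition does not involve $Y$. Since $U\theta=f$, a posterior draw is obtained by drawing $(a,h)$ from (2), drawing $(\zeta,J)$ from their prior, and applying (4).

## 3 Theoretical guarantees

Our main result is stated under the following condition.

**Condition (D).** The columns of $X$ are independent and uniform on the sphere of radius $\sqrt n$. Also $p/n\to\infty$, $s\ge1$ and $s\log p=o(\sqrt n)$.

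This is the standard Gaussian design with normalized columns, in the usual sparsity regime for debiasing. Let $\mathcal B_s$ be the set of $s$-sparse vectors with $\|\beta\|_\infty\le p$.

**Definition 3.** A pair $(d,L)$ is *attainable* if there are a prior $\Pi$ and a data-dependent distribution $Q=Q_Y$ such that, for every $\beta^0\in\mathcal B_s$,

- (a) $E_0Q\big(\|X(\beta-\beta^0)\|_2^2>d\big)\le1/10$;
- (b) $P_0\big(\operatorname{KL}(Q\,\|\,\Pi(\cdot\mid Y))>d\big)\le1/100$;
- (c) $E_0Q\big(\sqrt n|\beta_j-\beta_j^0|>L\big)\le1/10$ for each $j\in K$.

We write $L^*(K,d)$ for the infimum of all $L$ such that $(d,L)$ is attainable.

An exact posterior satisfies (b) trivially. For VB, a bound of this form is the usual route to (a); see Ray and Szabó (2022). We place no restriction on the variational family and do not require $Q$ to be a minimizer. Condition (c) concerns one coordinate at a time, so it involves no multiplicity correction.

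**Theorem 1.** *There is a universal constant $A$ such that, under (D) and for $d\ge As\log p$, with probability tending to one over $X$,*
$$L^*(K,d)^2\asymp1+\min\Big\{\frac nd,\ \log\Big(1+\frac kd\Big)\Big\}.\tag{5}$$
*If also $s\log p=o(d)$, $k/d\to\infty$ and $d\log(k/d)=o(n)$, then*
$$L^*(K,d)^2=(2+o_P(1))\log(k/d).\tag{6}$$
*The upper bounds are attained by exact posteriors of the priors in Section 2. The lower bounds use only truths with one non-zero entry.*

For example, let all coordinates be targets and let $p\ge n^{1+\delta}$ for a fixed $\delta>0$. A coordinatewise rate $o(\sqrt{\log p/n})$ then forces $d/n\gg1/\log p$. The usual mean squared prediction error is only $s\log p/n$.

**Corollary 1 (Credible intervals).** *Assume (D) and let $As\log p\le d=o(n)$. With probability tending to one over $X$, the following holds. Suppose $Q$ satisfies (a) and (b), and there are intervals $I_j(Y)$ of length at most $L/\sqrt n$, with $L$ fixed, such that*
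$$E_0Q(\beta_j\in I_j)\ge0.95,\qquad P_0(\beta^0_j\in I_j)\ge0.95\qquad(j\in K,\ \beta^0\in\mathcal B_s).$$
*Then $k=O(d)$, and in particular $k=o(n)$.*

Indeed, the two inequalities imply (c). The minimum in (5) is then bounded, while $n/d\to\infty$.

We next ask for a BvM theorem at every target. Here the lower bound needs no assumption on the design or on sparsity, and uses a single truth.

**Theorem 2.** *Consider any sequence of designs, priors and truths $\beta^0$. Let $v_j\in\mathbb R^n$ be unit vectors and $\sigma_j>0$, not depending on $Y$, such that*
$$\frac1k\sum_{j\in K}E_0\big\|\Pi(\beta_j\in\cdot\mid Y)-\mathcal N(\beta_j^0+\sigma_jv_j^T\varepsilon,\ \sigma_j^2)\big\|_{TV}\to0.\tag{7}$$
*If $E_0\Pi(\|X(\beta-\beta^0)\|_2^2>d\mid Y)\to0$, then*
$$d\ge(2-o(1))\,r,\qquad\text{where }\ r=\frac{k^2}{\sum_{i,j\in K}(v_i^Tv_j)^2}.$$
*Under (D) and with $v_j=u_j$, we have $r=(1+o_P(1))\,kn/(k+n)$.*

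The choice $v_j=X_j/\|X_j\|_2$, $\sigma_j=1/\|X_j\|_2$ gives the one-dimensional BvM theorem of Castillo et al. (2024). Other choices cover the centerings used for correlated designs. The number $r$ is an effective rank of the directions $v_j$.

**Theorem 3.** *Assume (D), let $m=\min(k,n)$, and let $\Pi$ be given by Example 1 and Definition 2. On a set of designs of probability tending to one, uniformly over $\beta^0\in\mathcal B_s$,*
$$\max_{j\in K}E_0\big\|\Pi(\beta_j\in\cdot\mid Y)-\mathcal N(\beta_j^0+X_j^T\varepsilon/n,\ 1/n)\big\|_{TV}\to0$$
*and*
$$E_0\Pi\big(\|X(\beta-\beta^0)\|_2^2>2m+\sqrt{m\log p}+As\log p\ \big|\ Y\big)\to0.$$

The smallest $d$ compatible with a BvM theorem at every target is therefore asymptotically $2k$ when $s\log p\ll k\ll n$, and $2n$ when $k\gg n$. Theorem 3 also shows that the restriction $k=o(n)$ in Corollary 1 is sharp.

**Remark 1 (The obstruction is Bayesian).** Without (b) there is no trade-off. Apply Definition 2 with $\kappa=1$, $\tilde f=Y+Z$ and $f=U\hat a$, where $Z\sim\mathcal N_n(0,I_n)$. The resulting distribution satisfies the BvM theorem at all $p$ coordinates, and satisfies (a) with $d\asymp s\log p$. This is checked in Section A.3.

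**Remark 2 (Outlying coordinates are unavoidable).** The coordinates $\theta_J$ in (4) may be very large. Some such feature is forced. Suppose a posterior satisfies the conclusions of Theorem 3 with $k=p$. Let $\mathcal E$ be the event $\|f-f^0\|_2^2\le3n$, draw $j$ uniformly, and set $V=1_{\mathcal E}(u_j^T\varepsilon)(\theta_j-\theta^0_j)$. Then
$$|EV|=p^{-1}\big|E[1_{\mathcal E}\,\varepsilon^T(f-f^0)]\big|\le\sqrt3\,n/p\to0 .$$
However, $V$ converges in law to $z(z+z')$, with $z,z'$ independent standard normals, and this limit has mean one. So $V$ is not uniformly integrable along any subsequence. By Hölder's inequality, $p^{-1}E\|\theta-\theta^0\|_2^2\to\infty$.

## 4 Discussion

For Gaussian designs with $p\gg n$, a posterior that predicts consistently must favour some coordinates over others in order to give root-$n$ inference on them. This justifies prespecifying the target, as in Castillo et al. (2024). A richer variational family does not remove the restriction as long as the approximation satisfies (b).

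Our priors are designed to attain the bounds, and Remark 2 is a reason for caution in using them on data. We have taken the noise variance as known. Two constants remain open: the one in (5) when $n/d$ is the smaller term, and the cost of a BvM theorem when $k\asymp n$. In the latter case, Theorems 2 and 3 differ by a factor of at most two.

## Appendix A. Proofs

### A.1 Proof of the lower bounds in Theorem 1

If $(d,L)$ is attainable and $L<t\le p$, then by (c) the sign of $\theta_j$ tests $\theta^0=te_j$ against $\theta^0=-te_j$ with both errors at most $1/10$. This requires $\Phi(-t)\le1/10$, so $L^*\ge1$.

We show that there is a universal $c_0\in(0,1)$ such that, for large $n$ and any deterministic $t>0$ with
$$1\le t^2\le2\log p,\qquad t^2d\le c_0n,\qquad t^2e^{t^2/2+3t}d\le c_0k,\tag{8}$$
we have $L^*\ge t$ with probability at least $1-e^{-2d}$ over $X$.

This suffices. For (5), take $t^2=c_1\min\{n/d,\log(1+k/d)\}$ with $c_1$ small. Then either $t<1$ or (8) holds. For (6), take $t^2=(2-\delta)\log(k/d)$ with $\delta\in(0,1)$ fixed and arbitrary.

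Suppose then that (8) holds and $(\Pi,Q)$ attains $(d,L)$ with $L<t$. We may assume $t^2\le\min(d,\sqrt n)$. Write $P=\mathcal N_n(0,I_n)$ and $P_{\pm j}=\mathcal N_n(\pm tu_j,I_n)$. As in Russo and Zou (2016), the idea is that an output carrying little information about the data cannot correlate strongly with it.

**Step 1: Comparison with a fixed measure.** Let $B=\{\theta:\|U\theta\|_2\le2\sqrt d\}$ and $\mathcal Y=\{y:\|y\|_2^2\le n+11\sqrt n\}$. Define $\tilde Q_y=0$ if $y\notin\mathcal Y$ or if $\operatorname{KL}(Q_y\|\Pi(\cdot\mid y))>d$. Otherwise, let $\tilde Q_y$ be the unnormalized restriction of $Q_y$ to
$$B\cap\{dQ_y/d\Pi(\cdot\mid y)\le e^{50d}\}.$$
For any probability measures, $\int\log_+(dQ/dQ')\,dQ\le\operatorname{KL}(Q\|Q')+1$. Using (a), (b), Markov's inequality and Chebyshev's inequality, in that order, the expected mass removed under $P_{\pm j}$ is at most
$$\tfrac1{10}+\tfrac1{100}+\tfrac{d+1}{50d}+\tfrac1{20}\le\tfrac15.\tag{9}$$

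In particular $\Pi(B)>0$. Let $\nu$ be the posterior at $y=0$ conditioned on $B$, and let $\bar f=\int f\,d\nu$. By Bayes' formula and Jensen's inequality, on $B$,
$$\frac{d\tilde Q_y}{d\nu}\le e^{50d}\frac{e^{y^Tf}}{\int e^{y^Tf}d\nu}\le e^{50d}e^{y^T(f-\bar f)}.$$
Since $\|f-\bar f\|_2\le4\sqrt d$ on $B$,
$$\iint\Big(\frac{d\tilde Q_y}{d\nu}\Big)^2d\nu\,dP(y)\le e^{132d}.\tag{10}$$

**Step 2: Change of measure.** Set $A_j(y)=\int\operatorname{sign}(\theta_j)\,d\tilde Q_y\in[-1,1]$. By (c) and (9), $\pm E_{\pm j}A_j\ge\frac45-\frac15$. Hence
$$\int A_j(y)\,e^{-t^2/2}\sinh(tu_j^Ty)\,dP(y)=\tfrac12(E_{+j}A_j-E_{-j}A_j)\ge\tfrac35.$$
Let $[z]$ denote $z$ clipped to $[-t-3,t+3]$, and define
$$\psi(z)=e^{-t^2/2}\sinh(t[z]),\qquad G_\sigma(y)=\frac1k\sum_{j\in K}\sigma_j\psi(u_j^Ty),\quad\sigma\in\{-1,0,1\}^K.\tag{11}$$
Clipping changes the last integral by at most $\Phi(-3)<1/10$. Averaging over $j$ gives
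$$\tfrac12\le\iint|G_{\operatorname{sign}(\theta_K)}(y)|\,d\tilde Q_y(\theta)\,dP(y).$$
The measure on the right has total mass at most one and is carried by $y\in\mathcal Y$. We bound its $L^1$ norm by its $L^d$ norm, and then apply Cauchy–Schwarz with (10). This yields
$$\tfrac12\le e^{66}\,\Xi,\qquad \Xi:=\max_\sigma\|G_\sigma1_{\mathcal Y}\|_{L^{2d}(P)}.\tag{12}$$

**Step 3: Averaging over the design.** The quantity $\Xi$ does not depend on $\Pi$ or $Q$. By Lemma 2 below with $q=2d$, and by (8),
$$(E_X\Xi^{2d})^{1/(2d)}\lesssim\sqrt{c_0}.$$
Markov's inequality gives $\Xi\lesssim\sqrt{c_0}$ with probability at least $1-e^{-2d}$. For small $c_0$, this contradicts (12) for all $(\Pi,Q)$ simultaneously. ∎

### A.2 Proof of Theorem 2

By translating the prior we may take $\beta^0=0$, so that $Y=\varepsilon$. We may also restrict the prior to $\{\|f\|_2^2\le d\}$, since this changes the posterior by $o(1)$ in expected total variation. Let $e_j$ be the $j$th summand in (7) for the restricted prior.

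**Step 1: The posterior covariance.** The posterior has the form
$$\Pi(d\beta\mid y)=e^{y^Tf-\Lambda(y)}\,\Pi(d\beta\mid0).$$
Thus $m(y)=\nabla\Lambda(y)$ is the posterior mean of $f$, and $\nabla m(y)$ is its posterior covariance. Both are bounded. Let $\Gamma=E_0\nabla m(Y)$. Gaussian integration by parts gives $E_0[m(Y)Y^T]=\Gamma$, so $E_0\|m(Y)\|_2^2\ge\operatorname{tr}\Gamma^2$ by Bessel's inequality. Therefore
$$d\ge E_0\int\|f\|_2^2\,d\Pi(\beta\mid Y)\ge\operatorname{tr}\Gamma+\operatorname{tr}\Gamma^2.\tag{13}$$

**Step 2: The covariance dominates each target direction.** Fix a unit vector $x$. Obtain $Y'$ from $Y$ by replacing $z=x^TY$ with an independent standard normal $z'$. Then $Y'$ has the same law as $Y$, and
$$E\operatorname{KL}\big(\Pi(\cdot\mid Y)\,\|\,\Pi(\cdot\mid Y')\big)=E\big[(z-z')x^Tm(Y)-\Lambda(Y)+\Lambda(Y')\big]=x^T\Gamma x.$$

Let $N$ and $N'$ be the normal laws in (7) for coordinate $j$, at $Y$ and $Y'$. Let $\phi$ be $\log(dN/dN')$ clipped to $[-M,M]$. We apply the inequality
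$$\operatorname{KL}(Q\|Q')\ge\int\phi\,dQ-\int e^\phi dQ'+1$$
to the two posteriors, with $\phi$ evaluated at $\beta_j$. Replacing their marginals by $N$ and $N'$ costs at most $(2M+e^M)e_j\le2e^Me_j$ in expectation. Hence
$$x^T\Gamma x\ge F_M(v_j^Tx)-2e^Me_j,\qquad F_M(v_j^Tx):=E\Big[\int\phi\,dN-\int e^\phi dN'+1\Big].$$
The last expectation depends only on $\rho=v_j^Tx$, because the standardized means of $N$ and $N'$ differ by $\rho(z-z')$.

The function $F_M$ is continuous on $[-1,1]$. The expression $e^\ell\phi-e^\phi+1$ increases as $\phi$ moves from $0$ to $\ell$, so $F_M(\rho)$ increases to $E\operatorname{KL}(N\|N')=\rho^2$ as $M\to\infty$. By Dini's theorem the convergence is uniform. Letting $M\to\infty$ slowly with $n$, we obtain $\omega_j\ge0$ such that
$$\Gamma\succeq v_jv_j^T-\omega_jI_n,\qquad\bar\omega:=k^{-1}\sum_{j\in K}\omega_j\to0.\tag{14}$$
A similar ellipsoid condition governs unbiased private mean estimation (Nikolov and Tang, 2024).

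**Step 3: Traces.** Let $S=k^{-1}\sum_{j\in K}v_jv_j^T$, so that $\operatorname{tr}S=1$ and $\operatorname{tr}S^2=1/r$. Evaluating (14) at $v_j$ and averaging gives $\operatorname{tr}(\Gamma S)\ge1-\bar\omega$. By Cauchy–Schwarz, $\operatorname{tr}\Gamma^2\ge(1-o(1))r$.

Next fix $\delta>0$ and put $D=(S+\delta r^{-1}I_n)^{-1/2}$. Then $DSD\preceq I_n$ and $\|Dv_j\|_2^2\le r/\delta$. Evaluating (14) at $Dv_j$ and averaging gives
$$\operatorname{tr}\Gamma\ge\operatorname{tr}(\Gamma DSD)\ge(\operatorname{tr}SD)^2-\bar\omega r/\delta .$$
The eigenvalues $\lambda_i$ of $S$ sum to one, so Jensen's inequality yields
$$\operatorname{tr}SD=\sum_i\lambda_i(\lambda_i+\delta/r)^{-1/2}\ge\big(r/(1+\delta)\big)^{1/2}.$$
As $\delta$ is arbitrary, $\operatorname{tr}\Gamma\ge(1-o(1))r$. The first claim now follows from (13).

Under (D), the variables $(u_i^Tu_j)^2$, $i<j$, are pairwise independent, with mean $1/n$ and variance at most $3/n^2$. Chebyshev's inequality gives $\sum_{i,j\in K}(u_i^Tu_j)^2=(1+o_P(1))(k+k^2/n)$, which is the second claim. ∎

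### A.3 Proofs of Lemma 1, Theorem 3 and the upper bounds in Theorem 1

*Proof of Lemma 1.* Formula (2) follows by completing the square in $h$. Since $\tau_j\ge3$, moving $m_j$ by one multiplies $\pi(a)$ by at least $\min(e^{-\tau_j^2/2},1/16)=e^{-\tau_j^2/2}$. So adding $b\in\tau_j\mathbb Z$ to $a_j$ multiplies $\pi(a)$ by at least $e^{-b^2/2}$. It multiplies the exponential in (2) by at least $e^{b\xi_j-b^2/2}$. This shift is a bijection of the lattice, so summing over $a$ gives $1\ge E[e^{b\xi_j-b^2}\mid Y]$. ∎

*Proof of Theorem 3 and the upper bounds.* We work with designs for which any $n$ columns are independent and
$$\mu:=\max_{i\ne j}|u_i^Tu_j|\le3\sqrt{\log p/n}.$$
By (18) below and a union bound, these have probability tending to one. Probabilities in this proof refer to $Y\sim P_0$ together with a posterior draw. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly over these designs and over $\beta^0\in\mathcal B_s$.

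**Step 1: Prediction error.** Write $\Delta=U(a-\theta^0)$ and $|v|_H^2=v^T(I_n-H)v$. By (2),
$$f-f^0=(I_n-H)\Delta+H\varepsilon+H^{1/2}Z,\qquad\|(I_n-H)\Delta\|_2\le|\Delta|_H.\tag{15}$$
In Examples 1 and 2, Lemma 3 below with $\delta=1/2$ gives $|\Delta|_H^2\le700\,s\log p$ w.h.p. We take $A=2800$, so that this is at most $d/4$ in Theorem 1.

**Step 2: The coordinates.** Again by (2),
$$u_j^T(\tilde f-f^0)=\begin{cases}u_j^T\varepsilon-\xi_j+u_j^THZ&\text{in Examples 1 and 3},\\ u_j^T\varepsilon+\kappa\,u_j^TZ&\text{in Example 2}.\end{cases}\tag{16}$$
Choose $b\in\tau_j\mathbb Z\cap[\bar\tau,2\bar\tau]$ and apply (3) to $\pm b$. This shows that $|\xi_j|>4\bar\tau$ has probability at most $2e^{-2\bar\tau^2}$. Gaussian tail bounds and a union bound then give $\|U^T(\tilde f-f^0)\|_\infty\le\lambda$ w.h.p.

On this event $\theta^0$ is feasible in Definition 2, so $\|\hat a\|_1\le\|\theta^0\|_1$. The error $w=\hat a-\theta^0$ therefore satisfies
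$$\|w\|_1\le2s\|w\|_\infty,\qquad\|w\|_\infty\le\|U^TUw\|_\infty+\mu\|w\|_1\le2\lambda+\mu\|w\|_1 .$$
Since $s\mu\le1/4$ for large $n$, we get $\|w\|_1\le8s\lambda$. Put $R_j=-\sum_{i\ne j}(u_j^Tu_i)w_i$, which depends only on $(a,h)$. Unless $j\in J$, which has probability $n/p\to0$, (4) gives
$$\theta_j-\theta_j^0=u_j^T(\tilde f-f^0)+R_j+\eta\zeta_j,\qquad|R_j|\le8\mu s\lambda\lesssim\kappa\eta^2\ \text{ w.h.p.}\tag{17}$$

**Step 3: The flat prior.** In Example 1, $\xi_j=0$ and $Hu_j=u_j$ for $j\in K$. Conditioning on $(Y,a,h)$ and using the independent term $\eta\zeta_j$, we can remove $R_j$ from (17) at an expected total variation cost of at most $E\min(1,|R_j|/\eta)=o(1)$. What remains has law $\mathcal N(u_j^T\varepsilon,1+\eta^2)$ given $Y$. As $\eta\to0$, this proves the BvM statement.

By (15),
$$\|f-f^0\|_2^2=|\Delta|_H^2+\|H(\varepsilon+Z)\|_2^2.$$
The last term has law $2\chi_m^2$, where $m=\min(k,n)$. Chebyshev's inequality completes the proof of Theorem 3. It also shows that $(d,3)$ is attainable when $d\ge4m$. This proves (5) in that case, so assume from now on that $d<4m$.

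**Step 4: The Gaussian prior.** In Example 2 take $\alpha=d/(8n)$. Then $\|H\varepsilon+H^{1/2}Z\|_2^2$ has law $(\alpha+\alpha^2)\chi_n^2$, and is at most $d/4$ w.h.p. So (a) follows from (15). By (16) and (17), $\theta_j-\theta_j^0$ is a $\mathcal N(0,1+\kappa^2)$ variable plus a term $o_P(\kappa)$. Hence (c) holds with $L^2=9\kappa^2=72n/d$.

**Step 5: The sparse prior.** In Example 3 take
$$\tau^2=\frac2{1-\delta}\log\frac{64k}{\delta d}.$$
For (5) let $\delta=1/2$. For (6) let $\delta\to0$ so slowly that $\delta^2d/(s\log p)\to\infty$ and $\log(1/\delta)=o(\log(k/d))$. In both cases $3\le\tau\le\bar\tau$ for large $n$. By Lemma 3, the probability in (a) is at most
$$\exp(-\delta d/16+20s\log p/\delta)\to0.$$

For $j\in K$, (3) shows that $|\xi_j|>\tau+2$ has probability at most $2e^{-2\tau}<0.01$. Also $|u_j^T\varepsilon|>2$ has probability less than $0.05$. By (16) and (17), condition (c) holds with $L=\tau+5$. This proves the upper bound in (6). Taking the better of Steps 4 and 5 proves the upper bound in (5). ∎

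For Remark 1, Step 2 and the BvM argument of Step 3 apply with $\tilde f-f^0=\varepsilon+Z$. The squared prediction error is $\|Uw\|_2^2\le2\lambda\|w\|_1\lesssim s\log p$ w.h.p.

### A.4 Technical lemmas

We use three standard facts; see Vershynin (2018, Chapters 3, 5 and 8).

- If $\omega$ is uniform on the unit sphere of $\mathbb R^m$ and $q\ge2$, then
$$Ee^{x^T\omega}\le e^{\|x\|_2^2/(2m)},\qquad\|x^T\omega\|_{L^q}\lesssim\sqrt{q/m}\,\|x\|_2.\tag{18}$$
- An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-EF\|_{L^q}\lesssim\ell\sqrt q$.
- (Chevet's inequality.) Let $\mathcal G$ be a standard Gaussian matrix and let $S,T$ be bounded sets. With $\operatorname{rad}(T)=\sup_{v\in T}\|v\|_2$ and $\operatorname{wid}(T)=E\sup_{v\in T}g^Tv$ for $g$ standard Gaussian,
$$E\sup_{x\in S,\,v\in T}x^T\mathcal Gv\lesssim\operatorname{rad}(S)\operatorname{wid}(T)+\operatorname{rad}(T)\operatorname{wid}(S).$$

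**Lemma 2.** *Let $n\ge2$ and let $u_j$, $j\in K$, be independent and uniform on the unit sphere. Let $1\le t\le n^{1/4}$, $2\le q\le2n$ and $b=e^{t^2/2+3t}/k$, and suppose $qb\le2$. With $G_\sigma$ as in (11) and $\mathcal Y$ as in Section A.1,*
$$\Big(E_X\max_\sigma\|G_\sigma1_{\mathcal Y}\|_{L^q(P)}^q\Big)^{1/q}\lesssim t\sqrt q\,\big(n^{-1/2}+b^{1/2}\big).$$

*Proof.* Define
$$w_j(y)=k^{-1}e^{-t^2/2}\cosh(tu_j^Ty)\,1\{|u_j^Ty|<t+3\}\in[0,b],$$
$$M(y)=\sup_{v\perp y,\ \|v\|_2=1}\ \sum_{j\in K}w_j(y)|u_j^Tv|.$$
For every $\sigma$, the component of $\nabla G_\sigma(y)$ orthogonal to $y$ has norm at most $tM(y)$.

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $y\sim P$, and let $y'$ be uniform among vectors orthogonal to $y$ of the same length. Put $y_\varphi=y\cos\varphi+y'\sin\varphi$, with derivative $\dot y_\varphi$. For each $\varphi$, the pair $(y_\varphi,\dot y_\varphi)$ has the law of $(y,y')$, and $\|y_\varphi\|_2=\|y\|_2$. Since $G_\sigma$ is odd,
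$$2G_\sigma(y)=-\int_0^\pi\nabla G_\sigma(y_\varphi)^T\dot y_\varphi\,d\varphi,$$
where the chain rule holds for all but finitely many $\varphi$. Apply Minkowski's inequality, and then (18) conditionally on $y$. As $\|y\|_2^2\le12n$ on $\mathcal Y$, this gives
$$\max_\sigma\|G_\sigma1_{\mathcal Y}\|_{L^q(P)}\lesssim t\sqrt q\,\|M1_{\mathcal Y}\|_{L^q(P)}.$$
By Fubini's theorem, it remains to show that $(E_XM(y)^q)^{1/q}\lesssim n^{-1/2}+b^{1/2}$ for each fixed non-zero $y\in\mathcal Y$.

Condition on $(u_j^Ty)_{j\in K}$, which fixes the weights $w_j$, and put $W=\sum_jw_j$. The projections of the $u_j$ onto $y^\perp$ have length at most one and independent uniform directions $\omega_j$. Write $\omega_j=g_j/\|g_j\|_2$, with $g_j$ standard Gaussian in $y^\perp$. Then $E[g_j\mid\omega_j]=\omega_jE\|g_j\|_2$ and $E\|g_j\|_2\gtrsim\sqrt n$. By Jensen's inequality, the conditional $L^q$ norm of $M(y)$ is at most a constant times $n^{-1/2}\|F\|_{L^q}$, where
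$$F=\sup_{v\perp y,\ \|v\|_2=1}\ \max_{\sigma\in\{-1,1\}^K}\ \sum_j\sigma_jw_j\,g_j^Tv.$$
Chevet's inequality gives $EF\lesssim W+\sqrt n\|w\|_2$, and $F$ is $\|w\|_2$-Lipschitz. Since $q\le2n$ and $\|w\|_2^2\le bW$, the conditional $L^q$ norm of $M(y)$ is at most a constant times
$$W/\sqrt n+\sqrt{bW}.$$

Finally, $W$ is a sum of independent variables in $[0,b]$, so $Ee^{W/b}\le e^{2EW/b}$. It follows that $\|W\|_{L^q}\lesssim EW+qb$. By (18),
$$EW\le\exp\{t^2(\|y\|_2^2/n-1)/2\}\le e^{11/2}.$$
Hence $\|W\|_{L^q}\lesssim1$, which completes the proof. ∎

The last lemma uses fractional powers of the prior masses, as in Walker (2004). Taking the power close to one gives the constant in (6).

**Lemma 3.** *In Examples 1–3, for large $p\ge n$, $\beta^0\in\mathcal B_s$, $0<\delta\le1/2$ and $x>0$,*
$$E_0\Pi\big(|U(a-\theta^0)|_H^2>x\mid Y\big)\le\exp\Big\{-\frac{\delta x}8+4ke^{-(1-\delta)\tau^2/2}+\frac{20s\log p}\delta\Big\}.$$

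*Proof.* Write $\Delta_a=U(a-\theta^0)$. Round each non-zero coordinate of $\theta^0$ to a neighbouring lattice point, independently and without bias. The expected value of $\|\Delta_a\|_2^2$ is then at most $s\bar\tau^2/4$. So there is a lattice point $a^0$ with
$$\|\Delta_{a^0}\|_2^2\le s\bar\tau^2/4,\qquad\pi(a^0)\ge(e^{-\bar\tau^2/2}p^{-8})^s\ge p^{-13s}.$$

By (2), the posterior of $a$ is proportional to $\pi(a)\ell_a$, where
$$\log\ell_a=\varepsilon^T(I_n-H)\Delta_a-|\Delta_a|_H^2/2.$$
Let $\rho=1-\delta$. We use $(I_n-H)^2\preceq I_n-H$ and $|v-v'|_H^2\le(1+\delta/2)|v|_H^2+(1+2/\delta)|v'|_H^2$ to obtain
$$\log E_0(\ell_a/\ell_{a^0})^\rho\le\frac\rho2\Big\{\rho|\Delta_a-\Delta_{a^0}|_H^2-|\Delta_a|_H^2+|\Delta_{a^0}|_H^2\Big\}\le-\frac\delta8|\Delta_a|_H^2+\frac2\delta|\Delta_{a^0}|_H^2.$$

For any set $\mathcal A$ of lattice points,
$$\Pi(\mathcal A\mid Y)\le\Pi(\mathcal A\mid Y)^\rho\le\sum_{a\in\mathcal A}\Big(\frac{\pi(a)\ell_a}{\pi(a^0)\ell_{a^0}}\Big)^\rho.$$
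Since $\rho\ge1/2$,
$$\sum_a\pi(a)^\rho\le\prod_j\big(1+4e^{-\rho\tau_j^2/2}\big)\le\exp\big\{4ke^{-\rho\tau^2/2}+4p^{-5/4}\big\}.$$
Take $\mathcal A=\{a:|\Delta_a|_H^2>x\}$, take expectations and combine these bounds. ∎
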